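\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\PA}{\mathrm{pa}}
\newcommand{\ND}{\mathrm{nd}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\mathrm{tr}}

\title{On Causal Discovery when the Equal Variance Model Is Violated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Equal error variances identify a linear acyclic causal model. We determine how much of the structure can still be learned when the model is violated in $k$ unknown places, by unequal variances, hidden variables, feedback or corrupted measurements of any magnitude. For well-conditioned models, the optimal worst-case error is of the order of the largest number of nodes that $k$ disjoint directed paths can cover. It is attained in polynomial time, without faithfulness or sparsity, by repeatedly reordering the variables according to their accumulated conditional variances. In contrast, the standard ordering procedures can misplace half of the variables when a single error variance differs from the others.
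\end{abstract}

\maketitle

\section{Introduction}

A linear structural equation model expresses each variable as a weighted sum of its direct causes and a noise term. If the causal graph is acyclic, all variables are observed and all noise terms have the same variance, then the covariance matrix determines the graph (Peters and B\"uhlmann, 2014; Loh and B\"uhlmann, 2014). Chen, Drton and Wang (2019) explained this by an ordering of conditional variances and derived a top-down algorithm from it. Ghoshal and Honorio (2018) gave a bottom-up counterpart. In a system with many variables, however, some variances will differ and some causes will go unmeasured, and the analyst will not know which.

This paper asks what such exceptions cost. We allow the covariance matrix to differ from that of an equal variance model by an arbitrary matrix of rank $k$. Let $\ell_k$ be the largest number of nodes covered by $k$ disjoint directed paths of the causal graph. For well-conditioned models, we show that the matrix of direct effects can be estimated with squared error $O(\ell_k)$, and that this order cannot be improved. Thus, if no directed path has more than $D$ edges and the nonzero effects are bounded away from zero, then all but $O\{k(D+1)\}$ edges are recovered, however many variables there are. The main step is to bound the error of an ordering by an \emph{affine} function of its log conditional variances. It therefore suffices to find several orderings whose log variances are nearly equal on average, and a simple iteration does this. We treat low- and high-dimensional samples, and we give a version for nonlinear and discrete models.

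Earlier relaxations of equal variances constrain every node, by requiring the variances to be close (Loh and B\"uhlmann, 2014) or to satisfy inequalities along the causal ordering (Ghoshal and Honorio, 2018; Park, 2020; Chang and Kim, 2025). Wu and Drton (2023) assume it is known which variances agree. Pe\~na (2018) and Drton, Hollering and Wu (2023) keep exact equality and admit certain dependent errors and cycles, respectively. For hidden variables, the closest work is that of Frot, Nandy and Maathuis (2019) and Agrawal et al.\ (2023), who remove confounders that act on many variables at once. They aim at exact recovery under conditions on the confounding. We aim at approximate recovery and restrict only the size of the violation.

\section{Structural Equation Models and Their Violations}
\label{sec:model}

Let $V=\{1,\dots,p\}$. The reference model is
\begin{equation}\label{eq:sem}
X=BX+\varepsilon,\qquad \Sigma_0:=\mathrm{var}(X)=\sigma^2(I-B)^{-1}(I-B)^{-T},
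\end{equation}
with centered uncorrelated errors of common variance $\sigma^2$. The graph $\G(B)$ has an edge $i\to j$ when $\beta_{ji}\neq0$, and it is a directed acyclic graph (DAG). We write $\PA(j)$ for the parents of $j$ and $\ND(j)$ for its non-descendants, so $j\notin\ND(j)$. A set is ancestral if it contains the parents of its elements. The eigenvalues of $\Sigma_0$ are assumed to lie in a known interval $[m,M]$ with $0<m<M$, and we put $\kappa=M/m$ and $\gamma=\log\kappa$. A source has variance $\sigma^2$, so $\sigma^2\in[m,M]$.

What we observe is a centered vector $Y$ with covariance matrix $\Sigma$. If $\mu_1,\dots,\mu_p$ are the eigenvalues of $\Sigma-\Sigma_0$, then the \emph{size of the violation} is
\begin{equation}\label{eq:size}
\sum_{i=1}^p\min\{1,|\mu_i|/M\}\;\le\;\mathrm{rank}(\Sigma-\Sigma_0).
\end{equation}
The size is at most $k$ if $k$ error variances are changed arbitrarily, or if $k$ hidden causes, independent of $\varepsilon$, enter the equations with arbitrary loadings. It is at most $2k$ whenever $Y-X$ lies in a fixed subspace of dimension $k$, because the quadratic forms $\Sigma$ and $\Sigma_0$ then agree on the orthogonal complement. This covers $k$ arbitrarily misrecorded variables, $k$ hidden mediators, and $k$ equations with additional nonlinear or feedback terms. The target $B$ is then the matrix of direct effects without the additional terms. Finally, a perturbation of spectral norm $\tau M$, such as a slight change in every error variance, has size at most $\tau p$.

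For a DAG $\G$ and an integer $0\le k\le p$, define
\[
\ell_k(\G)=\text{the largest number of nodes covered by at most $k$ node-disjoint directed paths},
\]
where a single node counts as a path. We extend $\ell_k$ to real $k\in[0,p]$ by linear interpolation. If the longest directed path has $D$ edges, then $k\le\ell_k\le k(D+1)$.

We need some notation for regressions. For a positive definite $S$ and $C\subseteq V\setminus\{j\}$, let $v_S(j\mid C)$ be the minimum of $a^TSa$ over vectors $a$ with $a_j=1$ and support in $C\cup\{j\}$. Let $\alpha_S(j\mid C)$ be the minimizer. For every such $a$,
\begin{equation}\label{eq:pyth}
a^TSa-v_S(j\mid C)=\{a-\alpha_S(j\mid C)\}^TS\{a-\alpha_S(j\mid C)\}.
\end{equation}
Given an ordering $\Theta$ of $V$, let $\Theta_j$ be the set of nodes before $j$. Regressing each variable on its predecessors gives the matrix $B_S^\Theta$ for which $I-B_S^\Theta$ has rows $\alpha_S(j\mid\Theta_j)^T$. The subscript $0$ stands for $S=\Sigma_0$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

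\section{Identifiability by Balancing Variances}
\label{sec:ident}

Our main result is the following. The procedure it refers to is given in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:main}
Suppose the violation has size at most $k\in(0,p]$. Given $\Sigma$, Algorithm~\ref{alg} with $N\ge(p/k)^2$ rounds returns a matrix $\hat B$ with acyclic graph such that
\[
\|\hat B-B\|_F^2\;\le\;112\,\kappa^2\,\ell_k(\G(B)).
\]
\end{theorem}

The choice $N=p^2$ serves all $k\ge1$ at once. If $\beta_{ji}^2\ge\zeta$ for every edge, then thresholding $\hat B$ at $\sqrt\zeta/2$ gives a DAG whose adjacency matrix is wrong in at most $448\kappa^2\ell_k/\zeta$ entries. For $\Sigma=\Sigma_0$, letting $k\to0$ recovers the identifiability theorem of Peters and B\"uhlmann (2014).

The quantity $\ell_k$ is also a lower bound, even if unequal variances are the only violation. The reason is the time reversibility of Gaussian autoregressions (Weiss, 1975).

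\begin{theorem}\label{thm:lower}
Let $\G$ be any DAG and $1\le k\le p$ an integer. There is a matrix $B$ with $\G(B)\subseteq\G$ such that the Gaussian models with coefficients $B$ and $B^T$ have the same distribution, after at most $k$ unit error variances in each are changed to $4/3$. Both reference covariance matrices have eigenvalues in $[4/9,4]$, and every matrix $\tilde B$ satisfies
\[
\max\{\|\tilde B-B\|_F^2,\|\tilde B-B^T\|_F^2\}\;\ge\;\{\ell_k(\G)-k\}/8.
\]
\end{theorem}
\begin{proof}
Take at most $k$ disjoint paths covering $\ell_k(\G)$ nodes. Give their edges the coefficient $1/2$ and set all other coefficients to zero. Then $\|B\|\le1/2$, which gives the eigenvalue bounds. If the first node of a path has error variance $4/3$, then the $i$th and $j$th nodes of the path have covariance $(4/3)2^{-|i-j|}$. Reversing the path leaves this unchanged. The paths have at least $\ell_k(\G)-k$ edges, so $\|B-B^T\|_F^2\ge\{\ell_k(\G)-k\}/2$. Now apply the triangle inequality.
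\end{proof}

Consider all models with spectrum in $[4/9,4]$ and $\ell_k(\G(B))\le s$, for an integer $s$ with $2k\le s\le p$. By the two theorems, the minimax squared error under violations of size $k$ is of order $s$.

The rest of this section develops the inequality behind Theorem~\ref{thm:main}. Put
\[
f(j\mid C)=\log\{v_0(j\mid C)/\sigma^2\}.
\]
Then $|f|\le\gamma$, and $f$ has three properties.
\begin{itemize}
\item[(F1)] $f(j\mid C)$ is nonincreasing in $C$.
\item[(F2)] $f(j\mid C)=0$ if $\PA(j)\subseteq C\subseteq\ND(j)$.
\item[(F3)] For $A\subseteq V$, the sum $f(A):=\sum_{j\in A}f(j\mid\Theta_j\cap A)$ is the same for all orderings $\Theta$.
\end{itemize}
Property (F2) is the fact underlying the top-down method. In (F3), the sum equals the log-determinant of $(\Sigma_0)_{A,A}/\sigma^2$. We attach to an ordering $\Theta$ the vector $g^\Theta$ with entries $g^\Theta_j=f(j\mid\Theta_j)$, and write $g^\Theta(A)=\sum_{j\in A}g_j^\Theta$.

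\begin{lemma}\label{lem:linear}
Let $f$ satisfy (F1)--(F3). Then $f(A)\ge0$, with equality if $A$ is ancestral. For every ordering $\Theta$ we have $g^\Theta(V)=0$ and, for all $L\subseteq A\subseteq V$,
\[
\sum_{j\in L}\{f(j\mid\Theta_j\cap A)-g_j^\Theta\}\;\le\; f(A)-g^\Theta(A).
\]
\end{lemma}
\begin{proof}
Compute $f(A)$ along a topological ordering. Each term is at least $f(j\mid\ND(j))=0$, and it is zero if $\PA(j)\subseteq A$. In particular, $g^\Theta(V)=f(V)=0$. The displayed summands are nonnegative by (F1), and their sum over all of $A$ equals the right-hand side by (F3).
\end{proof}

We will apply Lemma~\ref{lem:linear} to sets that are ancestral apart from a few exceptional nodes.

\begin{lemma}\label{lem:near}
Let $Z\subseteq A$ and $L\subseteq A\setminus Z$. Suppose every node of $A\setminus Z$ has all its parents in $A\setminus L$. Then
\[
f(A)\le\gamma|Z|,\qquad -\sum_{j\in L}f(j\mid A\setminus\{j\})\le\kappa|Z|.
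\]
\end{lemma}
\begin{proof}
Along a topological ordering, only nodes of $Z$ contribute to $f(A)$, and each contributes at most $\gamma$. For the second claim, let $\Phi$ be the inverse of $(\Sigma_0)_{A,A}$ and let $W=(I-B)_{A\setminus Z,A}$. Since $WX_A=\varepsilon_{A\setminus Z}$, we have $W\Phi^{-1}W^T=\sigma^2I$. Thus $\sigma^{-2}\Phi^{-1/2}W^TW\Phi^{-1/2}$ is an orthogonal projection of rank $|A\setminus Z|$. It follows that $R=\Phi-\sigma^{-2}W^TW$ has rank $|Z|$ and satisfies $0\preceq R\preceq\Phi\preceq I/m$. A node $j\in L$ has no child in $A\setminus Z$, so $(W^TW)_{jj}=1$ and
\[
-f(j\mid A\setminus\{j\})=\log(\sigma^2\Phi_{jj})=\log(1+\sigma^2R_{jj})\le\sigma^2R_{jj}.
\]
The sum over $L$ is at most $\sigma^2\tr(R)\le\kappa|Z|$.
\end{proof}

Suitable sets come from network flow duality, in the manner of Frank's (1980) proof of the theorem of Greene and Kleitman (1976).

\begin{lemma}\label{lem:layers}
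Let $\G$ be a DAG and $0<k\le p$. There are integers $\lambda,y\ge0$ with $k\lambda+y\le\ell_k(\G)$, and triples $(A_l,Z_l,L_l)$, $l=1,\dots,\lambda$, satisfying the hypotheses of Lemma~\ref{lem:near}, such that $\sum_l|Z_l|\le y$ and the sets $L_l$ are disjoint and cover all but at most $y$ nodes.
\end{lemma}
\begin{proof}
Form a network with nodes $a$, $b$ and $j^-,j^+$ for $j\in V$. The arcs $j^-\to j^+$ have capacity one and profit one, and all other arcs have profit zero. A return arc $b\to a$ has capacity $k$. The arcs $a\to j^-$ and $j^+\to b$, and $i^+\to j^-$ for the edges $i\to j$ of $\G$, have unlimited capacity.

As $\G$ is acyclic, an integer circulation with flow $r$ on the return arc consists of $r$ disjoint paths of $\G$, and so has profit at most $\ell_r$. By total unimodularity, a circulation with return flow $k'\le k$ is a convex combination of integer circulations with return flow $\lfloor k'\rfloor$ or $\lceil k'\rceil$. Hence the maximum profit is at most $\ell_k$.

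The profits are integers, so the dual linear program has an integer optimum. It assigns multipliers $y_j\ge0$ and $\lambda\ge0$ to the arcs of finite capacity, and $k\lambda+y\le\ell_k$ for $y=\sum_jy_j$. Adding the dual constraints around a cycle of the network gives
\[
\sum_{j\in P}(1-y_j)\le\lambda\qquad\text{for every directed path $P$ of $\G$}.
\]
Let $o_j$ be the maximum of the left-hand side over paths ending in $j$, and let $s_j$ be the maximum of zero and the $o_i$ with $i\in\PA(j)$. Then $o_j=s_j+1-y_j\le\lambda$. Define
\[
A_l=\{j:o_j\le l\},\qquad Z_l=\{j:o_j\le l\le s_j\},\qquad L_l=\{j:y_j=0,\ o_j=l\}.
\]
A node $j\in A_l\setminus Z_l$ has $s_j<l$, so its parents lie in $A_l\setminus L_l$. Each node $j$ lies in at most $s_j-o_j+1=y_j$ of the sets $Z_l$. If $y_j=0$, then $1\le o_j\le\lambda$, so $j$ lies in exactly one $L_l$.
\end{proof}

Together, the lemmas show that orderings are accurate on average once their log variances are balanced on average.

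\begin{lemma}\label{lem:balanced}
Let $\Theta^1,\dots,\Theta^N$ be any orderings and $\bar g=N^{-1}\sum_tg^{\Theta^t}$. For every $k\in(0,p]$,
\[
\frac1N\sum_{t=1}^N\|B_0^{\Theta^t}-B\|_F^2\;\le\;\max\{15\kappa^2,\;3\kappa\|\bar g\|_1/k\}\;\ell_k(\G(B)).
\]
\end{lemma}
\begin{proof}
For $C\subseteq C'$, equation~\eqref{eq:pyth} and the bound $v-v'\le v\log(v/v')$ give
\begin{equation}\label{eq:nested}
\|\alpha_0(j\mid C)-\alpha_0(j\mid C')\|_2^2\le\kappa\{f(j\mid C)-f(j\mid C')\}.
\end{equation}
For arbitrary $C$ and $C'$, the left-hand side is at most $\kappa$. Indeed, in the norm defined by $\Sigma_0$, every $\alpha_0(j\mid C)$ has distance $(\Sigma_0)_{jj}^{1/2}/2$ from $e_j/2$, where $e_j$ is the $j$th unit vector.

Take the sets of Lemma~\ref{lem:layers}, fix an ordering $\Theta$, and write $g=g^\Theta$. For $j\in L_l$ consider the inclusions
\[
\Theta_j\;\supseteq\;\Theta_j\cap A_l\;\subseteq\;A_l\setminus\{j\}\;\supseteq\;\PA(j).
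\]
Put $a_j=f(j\mid\Theta_j\cap A_l)-g_j$ and $c_j=-f(j\mid A_l\setminus\{j\})$. The differences of $f$ across the three inclusions are $a_j$, $a_j+g_j+c_j$ and $c_j$. Since $\alpha_0(j\mid\PA(j))$ is the $j$th row of $I-B$, inequality~\eqref{eq:nested} shows that the $j$th row of $B_0^\Theta-B$ has squared norm at most $3\kappa(2a_j+2c_j+g_j)$.

Let $U=\bigcup_lL_l$. Lemmas~\ref{lem:linear} and~\ref{lem:near} yield
\[
\sum_{j\in U}a_j\le\gamma y-\sum_{l}g(A_l),\qquad \sum_{j\in U}c_j\le\kappa y,\qquad g(U)=-g(V\setminus U)\le\gamma y.
\]
The rows outside $U$ contribute at most $\kappa y$. As $9\gamma+6\kappa+1\le15\kappa$, we obtain
\begin{equation}\label{eq:affine}
\|B_0^\Theta-B\|_F^2\;\le\;15\kappa^2y-6\kappa\sum_{l=1}^\lambda g^\Theta(A_l).
\end{equation}
The sets $A_l$ do not depend on $\Theta$, so we may average~\eqref{eq:affine}. Since $\bar g(V)=0$, we have $-\bar g(A_l)\le\|\bar g\|_1/2$. The average is thus at most $15\kappa^2y+3\kappa\lambda\|\bar g\|_1$, and the claim follows from $k\lambda+y\le\ell_k$.
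\end{proof}

\section{Estimation Algorithms}
\label{sec:alg}

\subsection{The Balancing Procedure}

Algorithm~\ref{alg} maintains a position $u_j$ for each variable. In every round it sorts the variables by position and regresses each on its predecessors. A variable whose log residual variance is above average moves later, and one below average moves earlier. Each round costs one Cholesky decomposition and one triangular inversion.

\begin{algorithm}[t]
\caption{Balanced variance ordering}
\label{alg}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{a covariance matrix or an estimate of it; bounds $m<M$; number of rounds $N$}
\Output{$\hat B$}
$S\gets$ the input matrix with its eigenvalues truncated to $[m,M]$\;
$u^1\gets0\in\mathbb R^p$, \ $\eta\gets1/(\gamma\sqrt N)$\;
\For{$t=1,\dots,N$}{
$\Theta^t\gets$ the nodes sorted by increasing $u_j^t$, with ties broken arbitrarily\;
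$x^t_j\gets\log v_S(j\mid\Theta^t_j)$ for $j\in V$, \ $B^t\gets B_S^{\Theta^t}$\;
$z^t\gets x^t$ minus the mean of its entries\;
$u^{t+1}\gets u^t+\eta z^t$ with entries truncated to $[-1,1]$\;
}
\Return the matrix among $B^1,\dots,B^N$ that is closest to their average in Frobenius norm
\end{algorithm}

The loop is the projected subgradient method for the Lov\'asz extension of a submodular function, here a centered log-determinant (Lov\'asz, 1983; Hazan and Kale, 2012). Up to an affine map, the vectors $x^t$ are vertices of the polytope studied by Mohammadi et al.\ (2018). We use the orderings that the method visits, and not the minimizer it approaches. The regret bound in the next proof is that of Zinkevich (2003).

\begin{lemma}\label{lem:regret}
Let $f$ satisfy (F1)--(F3). Run the loop of Algorithm~\ref{alg} with any scores $x^t_j$ that lie in an interval of length $\gamma$ and satisfy $\sum_j|x_j^t-c-g_j^{\Theta^t}|\le\Delta$ for some constant $c$ and all $t$. Then $\|\bar g\|_1\le4\Delta+p\gamma/\sqrt N$.
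\end{lemma}
\begin{proof}
Write $g^t=g^{\Theta^t}$. As $g^t(V)=0$, we have $\|z^t-g^t\|_1\le2\Delta$. Let $P_i$ be the set of the first $i$ nodes of $\Theta^t$, and let $u_{(1)}\le\dots\le u_{(p)}$ be the entries of $u^t$. Summation by parts and Lemma~\ref{lem:linear} give
\[
\langle u^t,g^t\rangle=-\sum_{i<p}(u_{(i+1)}-u_{(i)})f(P_i)\le0.
\]
Let $w\in\{-1,1\}^p$ hold the signs of $\bar g$. Truncation does not increase the distance to $w$, so
\[
\|u^{t+1}-w\|_2^2\le\|u^t-w\|_2^2-2\eta\langle w-u^t,z^t\rangle+\eta^2p\gamma^2.
\]
Summing over $t$ gives $\sum_t\langle w-u^t,z^t\rangle\le p\gamma\sqrt N$. Since $\|w-u^t\|_\infty\le2$,
\[
\|\bar g\|_1\le\frac1N\sum_t\langle w-u^t,g^t\rangle\le\frac{p\gamma}{\sqrt N}+4\Delta.\qedhere
\]
\end{proof}

A violation of small size can change every conditional variance. The total change is nevertheless small, for all orderings simultaneously.

\begin{lemma}\label{lem:perturb}
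Let $S$ and $S'$ have eigenvalues in $[m,M]$, and put $E=S-S'$.
\begin{itemize}
\item[(a)] For every ordering $\Theta$,
\begin{gather*}
\sum_j|\log v_S(j\mid\Theta_j)-\log v_{S'}(j\mid\Theta_j)|\le\|E\|_*/m,\\
\|B_S^\Theta-B_{S'}^\Theta\|_F^2\le\min\{\kappa\|E\|_*/(2m),\;\kappa\|E\|_F^2/m^2\}.
\end{gather*}
\item[(b)] Suppose $S$ arises by truncating the eigenvalues of a symmetric matrix $\Sigma$ to $[m,M]$, and $\Sigma-S'$ has size at most $k$ in the sense of~\eqref{eq:size}. Then $\|E\|_*\le2kM$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $v_j$ and $\alpha_j$ be the residual variances and coefficient vectors along $\Theta$ for $S_r=S'+rE$, $r\in[0,1]$. Then $\partial v_j/\partial r=\alpha_j^TE\alpha_j$, and the Cholesky decomposition gives $\sum_j\alpha_j\alpha_j^T/v_j=S_r^{-1}$. With $|E|=(E^2)^{1/2}$, it follows that
\[
\sum_j|\partial\log v_j/\partial r|\le\tr(|E|S_r^{-1})\le\|E\|_*/m.
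\]
Integration gives the first bound. Next let $W=I-B_S^\Theta$ and $W'=I-B_{S'}^\Theta$. The same decomposition shows that $W^TW\preceq MS^{-1}\preceq\kappa I$, and likewise for $W'$. Adding~\eqref{eq:pyth} for $S$ and for $S'$ over all rows gives
\[
2m\|W-W'\|_F^2\le\tr\{E(W'^TW'-W^TW)\}=\tr\{(W'-W)E(W'+W)^T\}.
\]
The first trace is at most $\kappa\|E\|_*$, and the second is at most $2\sqrt\kappa\,\|W-W'\|_F\|E\|_F$.

(b) Let $\nu(\cdot)$ be the sum of $\min\{M,s\}$ over the singular values $s$ of a matrix. By Weyl's inequalities, the $i$th largest positive eigenvalue of $\Sigma-S$ is at most the $i$th largest eigenvalue of $\Sigma-S'$. The analogous statement holds for negative eigenvalues. So $\nu(\Sigma-S)\le\nu(\Sigma-S')\le kM$. For any nondecreasing concave $\varphi$ with $\varphi(0)=0$, the sum of $\varphi$ over the singular values is subadditive (Rotfel'd's inequality; see Thompson, 1976). Hence $\nu(E)\le2kM$. Finally, $\nu(E)=\|E\|_*$ because $\|E\|\le M$.
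\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first record a bound that applies to any scores $x^t_j\in[\log m,\log M]$ and matrices $B^t$ for which, in every round,
\begin{equation}\label{eq:errors}
\sum_j|x_j^t-\log v_0(j\mid\Theta_j^t)|\le\Delta,\qquad\|B^t-B_0^{\Theta^t}\|_F^2\le\Delta'.
\end{equation}
Let $\bar B$ be the average of the $B^t$. By the choice of $\hat B$,
\[
\|\hat B-B\|_F^2\le\frac2N\sum_t\|B^t-\bar B\|_F^2+2\|\bar B-B\|_F^2=\frac2N\sum_t\|B^t-B\|_F^2.
\]
For $N\ge(p/k)^2$, Lemma~\ref{lem:regret} gives $\|\bar g\|_1\le4\Delta+\gamma k$. Lemma~\ref{lem:balanced} then yields
\begin{equation}\label{eq:master}
\|\hat B-B\|_F^2\le4\max\{15\kappa^2,\;3\kappa(4\Delta/k+\gamma)\}\,\ell_k(\G(B))+4\Delta'.
\end{equation}
Lemma~\ref{lem:perturb} with $S'=\Sigma_0$ shows that~\eqref{eq:errors} holds with $\Delta=2\kappa k$ and $\Delta'=\kappa^2k$. As $\gamma\le\kappa$ and $k\le\ell_k$, the right-hand side of~\eqref{eq:master} is at most $(108+4)\kappa^2\ell_k$.
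\end{proof}

\subsection{Low-dimensional Problems}

Now let $\hat\Sigma=n^{-1}\sum_iY^{(i)}Y^{(i)T}$ be computed from $n$ independent copies of $Y\sim\mathcal N(0,\Sigma)$. Sampling error acts like an increase in $k$. Below, $K$ denotes absolute constants.

\begin{theorem}\label{thm:low}
Suppose $\mathrm{rank}(\Sigma-\Sigma_0)\le k$. Let $\epsilon\in(0,1)$, $s=\log(3/\epsilon)$ and $n\ge16(p+s)$, and assume that
\[
k_n:=k+\frac{p(p+s)}n+p\left(\frac{\log p+s}{n}\right)^{1/2}\le p.
\]
Apply Algorithm~\ref{alg} to $\hat\Sigma$ with bounds $m/4$ and $9M/4$ and with $N\ge(p/k_n)^2$. Then $\|\hat B-B\|_F^2\le K\kappa^3\ell_{k_n}(\G(B))$ with probability at least $1-\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:low}. For $k\ge1$ and fixed $\epsilon$, the population rate is reached when $n$ is of order $p^2\log p$. This is the order that Chen, Drton and Wang (2019) require in low dimensions when there is no violation. For bounded $D$ and $\kappa$, the squared error per variable tends to zero as soon as $k/p\to0$ and $p/n\to0$.

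\subsection{High-dimensional Problems}

If the reference model is sparse and the violations have bounded magnitude, then logarithmically many observations suffice. Omit the eigenvalue truncation in Algorithm~\ref{alg} and replace each regression by the convex program
\begin{equation}\label{eq:lasso}
\min\{a^T\hat\Sigma a:\ a_j=1,\ \mathrm{supp}(a)\subseteq\Theta_j^t\cup\{j\},\ \|a\|_1\le b\}.
\end{equation}
A minimizer gives the $j$th row of $I-B^t$. The score $x_j^t$ is obtained by truncating the minimum to $[m,M]$ and taking its logarithm.

\begin{theorem}\label{thm:high}
Suppose each row of $\Sigma_0^{-1}$ has at most $d$ nonzero entries, $\Sigma$ has eigenvalues in $[m,M]$, and the violation has size at most $k$. Let $\tau,\epsilon\in(0,1)$ with $k+\tau p\le p$, and put $r=\lceil\kappa\log(2\kappa^2/\tau)\rceil$ and $b=\sqrt\kappa\,d^{r^2/2}$. If $N\ge\tau^{-2}$ and $n\ge K\kappa^2b^4\tau^{-2}\log(2p/\epsilon)$, then the modified algorithm satisfies $\|\hat B-B\|_F^2\le K\kappa^3\ell_{k+\tau p}(\G(B))$ with probability at least $1-\epsilon$.
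\end{theorem}

The proof is in Appendix~\ref{app:high}. The constant $b$ is large, but it does not depend on $p$ or $k$. In particular, the number of violations may be proportional to $p$ and far exceed $n$.

\subsection{Nonlinear and Discrete Problems}

Gao, Ding and Aragam (2020) and Gao and Aragam (2021) carried the top-down method over to nonparametric models, using conditional variances and entropies. Lemmas~\ref{lem:linear} and~\ref{lem:regret} rely only on (F1)--(F3), so they give a robust version for entropies.

Let $H$ be any hidden random element, and suppose that $Y$ is Markov with respect to a DAG $\G$ conditionally on $H$. Write $h$ for Shannon or differential entropy, assumed finite, and $\mathcal I$ for mutual information. Put $h_j=h(Y_j\mid Y_{\PA(j)},H)$, which for an additive noise model is the entropy of the $j$th error. Suppose that each edge $i\to j$ has strength $\mathcal I(Y_j;Y_i\mid Y_{\ND(j)\setminus\{i\}},H)\ge\zeta>0$.

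\begin{theorem}\label{thm:entropy}
Run the loop of Algorithm~\ref{alg} with scores that lie in an interval of length $\gamma$ and satisfy $\sum_j|x_j^t-h(Y_j\mid Y_{\Theta_j^t})|\le\delta$ in every round. Suppose no directed path of $\G$ has more than $D$ edges. Averaged over the $N$ orderings, the number of variables placed before one of their parents is at most
\[
\frac{2D}\zeta\bigg\{\mathcal I(Y;H)+\min_c\sum_j|h_j-c|+\delta+\frac{p\gamma}{4\sqrt N}\bigg\}.
\]
\end{theorem}
\begin{proof}
The function $f(j\mid C)=h(Y_j\mid Y_C,H)-h_j$ satisfies (F1)--(F3). By the chain rule, the nonnegative differences $h(Y_j\mid Y_{\Theta_j})-h(Y_j\mid Y_{\Theta_j},H)$ sum to $\mathcal I(Y;H)$. So Lemma~\ref{lem:regret} bounds $\|\bar g\|_1$ by four times the expression in braces.

Let $L_l$ consist of the nodes whose longest incoming path has $l$ edges, and let $A_l=L_0\cup\dots\cup L_l$. These sets $A_l$ are ancestral, and $A_l\setminus\{j\}\subseteq\ND(j)$ for $j\in L_l$. For such $j$, (F1) and (F2) give $f(j\mid\Theta_j\cap A_l)\ge0$. If a parent $i$ is missing from $\Theta_j$, they give $f(j\mid\Theta_j\cap A_l)\ge f(j\mid\ND(j)\setminus\{i\})\ge\zeta$. By Lemma~\ref{lem:linear} and $A_D=V$,
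\[
\sum_{l=0}^D\sum_{j\in L_l}f(j\mid\Theta_j\cap A_l)\le-\sum_{l=0}^{D-1}g^\Theta(A_l).
\]
The average of the right-hand side is at most $D\|\bar g\|_1/2$.
\end{proof}

For example, if the data are pooled from $q$ unlabeled populations that share the graph but not the mechanisms, then $\mathcal I(Y;H)\le\log q$ for every $p$.

\section{Comparison with Top-down and Bottom-up Ordering}

The top-down method repeatedly selects the variable of smallest variance given those already selected. The bottom-up method repeatedly removes the variable of smallest precision and treats it as a sink. Neither has a guarantee like Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:greedy}
For each of the two methods and each $p=2^{q+1}-2$ with $q\ge2$, there is a model with $\kappa=49$, $\ell_1=\log_2(p+2)$ and exactly one unequal error variance in which the method, given $\Sigma$, reverses at least $p/2$ edges with coefficients of modulus $1/20$.
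\end{proposition}
\begin{proof}
Take a complete binary tree on $p/2$ nodes, directed away from the root, with coefficients $1/2$. Attach to each tree node one pendant child with coefficient $1/20$. The columns of $B$ have disjoint supports, so $\|B\|^2=1/2+1/400<(3/4)^2$. With $\sigma^2=1$, the eigenvalues of $\Sigma_0$ thus lie in $[16/49,16]$. Now change the error variance of the root to $2$.

Let $S$ be the resulting covariance matrix of the tree nodes. Its diagonal entries lie in $[5/4,2]$, and $\|S\|\le2(1-2^{-1/2})^{-2}<24$. Every pendant node has variance at most $1.005$. Given all pendant nodes, the tree nodes have covariance matrix $(S^{-1}+I/400)^{-1}\succeq S/1.06$, whose diagonal entries exceed $1.17$. The top-down method therefore selects all pendant nodes before any tree node.

For the bottom-up method, take the covariance matrix $\Sigma^{-1}$. It arises from the coefficients $I-(I-B)^{-T}$ with error variance $1/2$ at the root and unit error variances elsewhere. The graph is the reversed transitive closure of $\G(B)$, so $\ell_1$ and $\kappa$ are unchanged. Each pendant node is now a source, with an edge of coefficient $-1/20$ to its tree node. The bottom-up method compares diagonal entries of the same Schur complements as before, and so places all these sources last.
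\end{proof}

In these models, any estimate compatible with the returned ordering has squared error at least $p/800$, whereas Algorithm~\ref{alg} has squared error $O(\log p)$.

\section{Discussion}

We have shown that causal discovery from equal variances tolerates violations at unknown places, at a cost governed by the longest directed paths of the graph. Wide and shallow systems can be learned almost entirely, while a single long chain can be reversed by one unequal variance. The same procedure handles all the violations listed in Section~\ref{sec:model}, and it does not need to locate them.

The bounds are sharp in a worst-case sense and for bounded $\kappa$. We do not claim that the powers of $\kappa$ or the sample sizes are optimal, and we have not studied the method numerically. Theorem~\ref{thm:lower} uses coefficients that are constant along paths. It remains open whether a polynomial-time method can achieve an error of order $k$, regardless of depth, when the coefficients are drawn at random.

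\appendix

\section{Proof of Theorem~\ref{thm:low}}
\label{app:low}

We couple the sample with one from the reference model. Let $R=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$, and for standard normal $\xi$ put $X=\Sigma_0^{1/2}\xi$ and $Y=\Sigma_0^{1/2}R^{1/2}\xi$. Since $R^{1/2}-I$ has rank at most $k$, the difference $Y-X$ lies in a fixed subspace of dimension at most $k$. Hence $\hat\Sigma$ differs from the sample covariance matrix $\hat\Sigma_0$ of the copies of $X$ by a matrix of rank at most $2k$.

With probability at least $1-2e^{-s}$, all singular values of an $n\times p$ standard normal matrix are within $\sqrt p+\sqrt{2s}$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). On this event,
\[
(1-\delta)^2\Sigma_0\preceq\hat\Sigma_0\preceq(1+\delta)^2\Sigma_0,\qquad\delta^2=3(p+s)/n<1/4.
\]
Thus $\hat\Sigma_0$ has eigenvalues in $[m/4,9M/4]$, and $\|\hat\Sigma_0-\Sigma_0\|_F^2\le KM^2p(p+s)/n$.

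Fix an ordering $\Theta$. By the Bartlett decomposition, the variables $\chi_j^2=nv_{\hat\Sigma_0}(j\mid\Theta_j)/v_0(j\mid\Theta_j)$ are independent and chi-square with $n-|\Theta_j|$ degrees of freedom. The sum $\sum_j|\chi_j-\sqrt n|$ is therefore distributed as a $\sqrt p$-Lipschitz function of a standard normal vector, with mean at most $\sqrt2p+p^2/\sqrt n$. By Gaussian concentration and a union bound over the $p!\le p^p$ orderings, with probability at least $1-e^{-s}$ it exceeds this bound by at most $\{2p(p\log p+s)\}^{1/2}$ for every $\Theta$. On the previous event $\chi_j/\sqrt n\ge1/2$, so $|\log(\chi_j^2/n)|\le4|\chi_j/\sqrt n-1|$. With probability at least $1-\epsilon$, both events occur and
\[
\max_\Theta\sum_j|\log v_{\hat\Sigma_0}(j\mid\Theta_j)-\log v_0(j\mid\Theta_j)|\le Kk_n.
\]

Now use Lemma~\ref{lem:perturb} with the interval $[m/4,9M/4]$. Part (b) gives $\|S-\hat\Sigma_0\|_*\le9kM$. Apply the nuclear norm bounds of part (a) to the pair $(S,\hat\Sigma_0)$, and the Frobenius bound to the pair $(\hat\Sigma_0,\Sigma_0)$. Together with the last display, they give~\eqref{eq:errors} with $\Delta\le K\kappa k_n$ and $\Delta'\le K\kappa^3k_n$. The theorem follows from~\eqref{eq:master}, with $k_n$ and $9\kappa$ in place of $k$ and $\kappa$. \qed

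\section{Proof of Theorem~\ref{thm:high}}
\label{app:high}

We first show that all regressions in the reference model have approximations of bounded $\ell_1$-norm.

\begin{lemma}\label{lem:sparse}
For all $j$ and $C\subseteq V\setminus\{j\}$, there is a vector $a$ with $a_j=1$, support in $C\cup\{j\}$ and $\|a\|_1\le b$ such that $a^T\Sigma_0a\le v_0(j\mid C)+\tau m$.
\end{lemma}
\begin{proof}
Put $\theta=(1-1/\kappa)^r\le\tau/(2\kappa^2)$ and $P=m\sum_{i=0}^r(I-m\Sigma_0^{-1})^i$. Then $mI\preceq P\preceq\Sigma_0\preceq P+\theta MI$, and each row of $P$ has at most $d^r$ nonzero entries. Start from $a=e_j$ and repeat the gradient step $a_C\gets a_C-(Pa)_C/M$ a total of $r$ times. The result has at most $d^{r^2}$ nonzero entries. Each step multiplies the distance to $\alpha_P(j\mid C)$, in the norm defined by $P$, by at most $1-1/\kappa$. Hence $a^TPa\le P_{jj}\le M$ and $a^TPa\le v_P(j\mid C)+\theta M$. The first inequality gives $\|a\|_2^2\le\kappa$, and thus $\|a\|_1\le b$. The second gives
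\[
a^T\Sigma_0a\le v_0(j\mid C)+\theta M+\kappa\theta M\le v_0(j\mid C)+\tau m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
By Bernstein's inequality and a union bound, with probability at least $1-\epsilon$ all entries of $\hat\Sigma-\Sigma$ have modulus at most $\tau m/b^2$. Then $|a^T(\hat\Sigma-\Sigma)a|\le\tau m$ whenever $\|a\|_1\le b$. Put $E=\Sigma-\Sigma_0$. As $\|E\|\le M$, we have $\|E\|_*\le kM$.

Fix an ordering $\Theta$. Let $\alpha^{(j)}=\alpha_0(j\mid\Theta_j)$, let $a^{(j)}$ be the vector from Lemma~\ref{lem:sparse} for $C=\Theta_j$, and let $\hat a^{(j)}$ solve~\eqref{eq:lasso}. By~\eqref{eq:pyth}, $\|a^{(j)}-\alpha^{(j)}\|_2^2\le\tau$. Since $\sum_j\alpha^{(j)}\alpha^{(j)T}\preceq\kappa I$,
\[
\sum_ja^{(j)T}|E|a^{(j)}\le2\kappa kM+2\tau pM.
\]
Optimality gives $\hat a^{(j)T}\Sigma\hat a^{(j)}\le a^{(j)T}\Sigma a^{(j)}+2\tau m$. Lemma~\ref{lem:perturb}(a) gives $\sum_j|v_\Sigma(j\mid\Theta_j)-v_0(j\mid\Theta_j)|\le\kappa kM$. Combining these bounds with Lemma~\ref{lem:sparse},
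\[
\sum_j\{\hat a^{(j)T}\Sigma\hat a^{(j)}-v_\Sigma(j\mid\Theta_j)\}\le5\kappa M(k+\tau p).
\]
By~\eqref{eq:pyth}, the $j$th term is at least $m\|\hat a^{(j)}-\alpha_\Sigma(j\mid\Theta_j)\|_2^2$. After adding $\tau m$, it also bounds $m|x_j-\log v_\Sigma(j\mid\Theta_j)|$, where $x_j$ is the score from~\eqref{eq:lasso}. Passing from $\Sigma$ to $\Sigma_0$ by Lemma~\ref{lem:perturb}(a), we find that~\eqref{eq:errors} holds with $\Delta,\Delta'\le K\kappa^2(k+\tau p)$. Since $N\ge\tau^{-2}\ge\{p/(k+\tau p)\}^2$, inequality~\eqref{eq:master} applies with $k+\tau p$ in place of $k$ and completes the proof.
\end{proof}

\end{document}
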